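# Fisher's Pseudo-Inverse Rule Improves on Interpolation in High-Dimensional Gaussian Latent Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical discriminant analysis, least squares regression of the labels and Fisher's rule give the same direction. With more features than observations, and Moore–Penrose inverses in place of inverses, the two directions are orthogonal. The first interpolates the training data and is known to be consistent in Gaussian latent mixtures when its intercept is estimated from a hold-out sample. The second is usually discarded. We show that in this model the second is the better one. It equals the interpolator applied to re-encoded labels, its textbook intercept needs no hold-out sample, and the term $n/p$ in the excess risk becomes $(n/p)^2$. Repeating the re-encoding gives any power of $n/p$. For Gaussian noise we determine both risks to first order. Fisher's direction is then asymptotically at least as good as the interpolator for every label encoding and every noise spectrum away from the interpolation threshold.

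*Keywords:* Discriminant analysis, latent factor model, Moore–Penrose inverse, interpolation, benign overfitting, minimax rate of convergence.

## 1 Introduction

We study two linear rules for binary classification, built from an $n\times p$ data matrix $\mathbf X$ with $p>n$ and labels $\mathbf y\in\{0,1\}^n$. The first uses the generalized least squares (GLS) direction $\mathbf X^+\mathbf y$, which interpolates the labels. The second is the rule of Fisher (1936) with a pseudo-inverse,
$$
\hat g_F(x)=\mathbb 1\Big\{\Big(x-\frac{\hat\mu_0+\hat\mu_1}{2}\Big)^{\!\top} S^+(\hat\mu_1-\hat\mu_0)+\log\frac{\hat\pi_1}{\hat\pi_0}>0\Big\}.\tag{1.1}
$$
Here $\hat\mu_k$ and $\hat\pi_k$ are the class means and frequencies, and $S=n^{-1}\sum_i(X_i-\hat\mu_{Y_i})(X_i-\hat\mu_{Y_i})^\top$.

Bing and Wegkamp (2022a) analyze the first rule when the features are noisy linear images of a $K$-dimensional Gaussian mixture. Without any choice of $K$, it is minimax optimal up to logarithms if the signal is strong and $p\gtrsim n^2/K$. It has two drawbacks. First, its risk bound contains the term $n/p$. Second, its plug-in intercept always equals $-1/2$, which they repair with a hold-out sample.

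Their analysis begins by trading the within-class covariance for the total covariance. This leaves the Bayes rule unchanged, but it is a real choice in the sample: an interpolating direction lies in the kernel of $S$, whereas Fisher's direction lies in its range. We ask what happens to the direction that was given up.

The literature mostly suggests that it fails. Bickel and Levina (2004) show that, for covariances with bounded eigenvalues, its worst-case error tends to $1/2$ as $p/n\to\infty$. Raudys and Duin (1998) and Hoyle (2011) describe its breakdown near $p=n$. Jung (2018) recommends instead the interpolating direction, known as the maximal data piling direction (Ahn and Marron, 2010). Chang et al. (2026) prove the same ordering for minimum variance portfolios whose target vector lies outside the factor space.

The closest positive result is due to Lu, Yang and Zhang (2024). They compute the limiting Sharpe ratio of pseudo-inverse Markowitz weights in a factor model with $p/n$ convergent, and find that it can improve with $p$. We know of no earlier excess risk rate for (1.1) in latent mixtures, and of no general ranking of the two directions there.

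### 1.1 Our contributions

Proposition 1 shows that Fisher's direction is the interpolator of a re-encoded label vector. The re-encoding also supplies the residual variance that the intercept needs.

Theorem 2 shows that (1.1) pays $(n/p)^2$ in place of $n/p$. Its bound has no logarithms and no condition number of the loadings. Under the signal conditions of Bing and Wegkamp (2022a), the rule is minimax optimal once $p\gtrsim n^{3/2}/K^{1/2}$. Re-encoding $k$ times gives $(n/p)^{k+1}$.

Theorem 3 compares the risks themselves, for Gaussian noise and with no upper bound on $p$. Proposition 4 and Corollary 5 show that the comparison favors Fisher's direction whatever the noise spectrum, even when the interpolator is given its best encoding and an oracle intercept.

Section 2 states the model, Section 3 the re-encoding and Section 4 the main results. Proofs are in Section 5 and auxiliary lemmas in Section 6.

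### 1.2 Notation

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_Q^2=v^\top Qv$. The constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, do not depend on $n$. All asymptotic bounds are for large $n$.

## 2 Background

The data are independent copies of $(X,Y)$, where
$$X=AZ+W\tag{2.1}$$
and $A$ is a $p\times K$ matrix of rank $K$. Let $\Sigma_Z$ and $\Sigma_W$ be the covariance matrices of $Z$ and $W$, and let $\lambda_K$ be the $K$th eigenvalue of $A\Sigma_ZA^\top$. Set
$$
\xi=\frac{\lambda_K}{\|\Sigma_W\|},\qquad r_e=\frac{\operatorname{tr}\Sigma_W}{\|\Sigma_W\|},\qquad 
\delta_n^2=\frac Kn+\frac1\xi+\Big(\frac{r_e}{n\xi}\Big)^2 .
$$
We make the following assumptions throughout.

- (i) $\mathbb E Z=0$ and $Z\mid Y=k\sim N_K(\alpha_k,\Sigma_{Z|Y})$, with $\Sigma_{Z|Y}$ positive definite.
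- (ii) $W=\Sigma_W^{1/2}\widetilde W$ is independent of $(Z,Y)$. The entries of $\widetilde W$ are independent and uniformly sub-Gaussian, with mean zero and variance one.
- (iii) The probabilities $\pi_k=\mathbb P\{Y=k\}$ and the distance $\Delta=\|\alpha_1-\alpha_0\|_{\Sigma_{Z|Y}^{-1}}$ are fixed and positive.
- (iv) $\delta_n\to0$.

This is the model of Bing and Wegkamp (2022a), and (iv) follows from the conditions of their main theorem. In (ii) we make explicit the independence of entries required by the Hanson–Wright inequality, which they also use.

Let $\beta=\Sigma_Z^{-1}\mathbb E[ZY]$ and $\varepsilon=Y-\pi_1-Z^\top\beta$, so that $\mathbb E\varepsilon=0$ and $\mathbb E[Z\varepsilon]=0$. Put
$$
s^2=\mathbb E\varepsilon^2=\frac{\pi_0\pi_1}{1+\pi_0\pi_1\Delta^2},\qquad L=\log\frac{\pi_1}{\pi_0},\qquad \ell=\frac{\pi_1-\pi_0}{2\pi_0\pi_1}-L .
$$
The log-odds of $Y$ given $Z$ equal $f(Z)/s^2$, where
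$$
f(z)=z^\top\beta+\beta_0,\qquad \beta_0=\pi_1-\tfrac12-s^2\ell .\tag{2.2}
$$
This rearranges Proposition 4 and Remark 6 of Bing and Wegkamp (2022b).

Let $R_z^*$ be the error of the Bayes rule $\mathbb 1\{f(Z)>0\}$. The excess risk of a classifier, given the training data, is $\mathcal R(g)=\mathbb P\{g(X)\ne Y\}-R_z^*$. For $g(x)=\mathbb 1\{x^\top\theta+b>0\}$ we write $\mathcal R(\theta,b)$.

## 3 Interpolation and Fisher's rule

### 3.1 Re-encoding the labels

Let the columns of the $n\times(n-1)$ matrix $U$ be an orthonormal basis of $\mathbf 1_n^\perp$. Define
$$
\mathbf X_c=n^{-1/2}U^\top\mathbf X,\qquad \mathbf y_c=n^{-1/2}U^\top\mathbf y,\qquad \mathbf G=\mathbf X_c\mathbf X_c^\top .
$$
Suppose that $\mathbf G$ is invertible and that both classes occur. For $k=0,1,\dots$ set
$$
\hat\rho=\frac{\mathbf y_c^\top\mathbf G^{-1}\mathbf y_c}{\mathbf y_c^\top\mathbf G^{-2}\mathbf y_c},\qquad 
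\mathbf y_k=(\mathbf I-\hat\rho\,\mathbf G^{-1})^k\mathbf y_c,\qquad 
\hat\theta_k=\mathbf X_c^+\mathbf y_k,\qquad 
\hat s_k^2=\|\mathbf y_c\|^2-\|\mathbf y_k\|^2 .
$$
Let $\bar X$ be the overall mean, and let $\hat L$ and $\hat\ell$ be the plug-in versions of $L$ and $\ell$. Display (2.2) suggests the classifier
$$
\hat g_k(x)=\mathbb 1\big\{(x-\bar X)^\top\hat\theta_k+\hat\pi_1-\tfrac12-\hat s_k^2\,\hat\ell>0\big\}.\tag{3.1}
$$
Where such formulas are undefined, the classifier may be chosen arbitrarily. The vector $\hat\theta_0$ is the minimum-norm interpolator of the centered data.

**Proposition 1.** *If $\mathbf G$ is invertible and both classes occur, then*
$$S^+(\hat\mu_1-\hat\mu_0)=\hat\theta_1/\hat s_1^2\qquad\text{and}\qquad \hat g_F=\hat g_1 .$$
*Moreover, $\hat\theta_1$ is orthogonal to every $\theta$ for which $\mathbf X\theta$ is constant within classes.*

*Proof.* Let $d=\hat\mu_1-\hat\mu_0$ and let $\Pi$ project onto $\mathbf y_c^\perp$. Then
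$$S=\mathbf X_c^\top\Pi\mathbf X_c,\qquad d=\mathbf X_c^\top\mathbf y_c/\|\mathbf y_c\|^2,\qquad \|\mathbf y_c\|^2=\hat\pi_0\hat\pi_1 .$$
The choice of $\hat\rho$ gives $\mathbf y_c^\top\mathbf G^{-1}\mathbf y_1=0$. Hence $\hat\theta_1=\mathbf X_c^\top\mathbf G^{-1}\mathbf y_1$ lies in the range of $\mathbf X_c^\top\Pi$, which is the range of $S$. This proves the last claim, since any such $\theta$ has $S\theta=0$.

The same relation shows that $\mathbf e=\mathbf y_c-\mathbf y_1=\hat\rho\,\mathbf G^{-1}\mathbf y_c$ is orthogonal to $\mathbf y_1$. Thus $\hat s_1^2=\|\mathbf e\|^2=\mathbf y_c^\top\mathbf e>0$, and
$$S\hat\theta_1=-\mathbf X_c^\top\Pi\mathbf e=\hat s_1^2\,d-\hat\rho\,\hat\theta_0 .$$
Since $S\hat\theta_0=0$, applying $S^+$ gives $\hat\theta_1=\hat s_1^2S^+d$. Finally, multiply the score in (1.1) by $\hat s_1^2$ and substitute
$$\frac{\hat\mu_0+\hat\mu_1}2=\bar X+\big(\tfrac12-\hat\pi_1\big)d,\qquad d^\top\hat\theta_1=1-\frac{\hat s_1^2}{\hat\pi_0\hat\pi_1}.$$
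The result is (3.1) with $k=1$. ∎

### 3.2 Effect on the intercept

In low dimensions, Fisher's vector is the least squares coefficient divided by the mean squared residual. Proposition 1 extends this classical identity, with $\mathbf e$ in the role of the residual.

For $k=0$ we have $\hat s_0^2=0$, and (3.1) compares the fitted value with $1/2$. This is the centered form of the inconsistent intercept found by Bing and Wegkamp (2022a, Proposition 4). For $k=1$ and $r_e\gg n$, our proofs show that $\mathbf e$ approximates the unobserved residuals $\varepsilon_i$, after the same centering and scaling. Subtracting $\mathbf e$ removes most of the noise from the labels, and $\|\mathbf e\|^2$ estimates $s^2$.

## 4 Rates of convergence for the excess risk

### 4.1 Sub-Gaussian noise

**Theorem 2.** *Assume $n/r_e\to0$. For each fixed $k\ge1$,*
$$\mathbb E\,\mathcal R(\hat g_k)\lesssim\delta_n^2+(n/r_e)^{k+1}.$$
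*In particular,*
$$\mathbb E\,\mathcal R(\hat g_F)\lesssim\frac Kn+\frac1\xi+\Big(\frac{r_e}{n\xi}\Big)^2+\Big(\frac n{r_e}\Big)^2 .$$

The proof is in Section 5.2.

*Remark 1 (Minimax optimality).* Take $r_e\asymp p$. For well-conditioned loadings, the bound of Bing and Wegkamp (2022a, Theorem 12 and Remark 3) for the GLS classifier with a hold-out sample is
$$\Big\{\frac{K\log n}n+\frac1\xi+\Big(\frac p{n\xi}\Big)^2+\frac np\Big\}\log n .$$
A minimax lower bound is $K/n+1/\xi$, for $K\ge2$, equal class probabilities, and well-conditioned noise and loadings (Bing and Wegkamp, 2022b, Theorem 3). Assume, as they do, that $\xi\gtrsim(p/n)(n/K)^{1/2}$. Then $\hat g_k$ attains this rate, with no logarithmic loss, as soon as
$$p\gtrsim n\,(n/K)^{1/(k+1)} .$$
Their principal component classifier has no term in $n/p$, but it has to select the number of factors. The rules (3.1) do not.

### 4.2 Comparison with the interpolator under Gaussian noise

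We now drop the condition $r_e\gg n$. Let $\nu_j$ be the nonzero eigenvalues of $\Sigma_W$ and suppose that there are more than $n$ of them. Define $\zeta>0$, $h_j$ and $q_k$ by
$$h_j=\frac{\nu_j}{\nu_j+\zeta},\qquad\sum_jh_j=n,\qquad q_k=\frac1n\sum_jh_j^k .$$
Give the point $h_j$ a weight proportional to $h_j(1-h_j)$. The first two moments of this distribution are
$$\bar h_1=\frac{q_2-q_3}{1-q_2},\qquad\bar h_2=\frac{q_3-q_4}{1-q_2}.$$
The noise in the scores of $\hat\theta_0$ and $\hat\theta_1$ is measured by
$$v_0=\frac{q_2}{1-q_2},\qquad v_1=\frac{q_2-\bar h_1-\bar h_2+2\bar h_1^2}{1-q_2}.\tag{4.1}$$
The first is the familiar variance of ridgeless regression (Hastie et al., 2022; Cheng and Montanari, 2024).

Let $\Psi(v,b)$ be the excess risk of $\mathbb 1\{f(Z)+b+s\sqrt v\,N>0\}$, where $N$ is an independent standard normal variable. Explicitly,
$$\Psi(v,b)=\pi_1\Phi\Big(-\frac{\Delta^2/2+L+b/s^2}{\sqrt{\Delta^2+v/s^2}}\Big)+\pi_0\Phi\Big(-\frac{\Delta^2/2-L-b/s^2}{\sqrt{\Delta^2+v/s^2}}\Big)-R_z^* .$$
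Its minimum over $b$ is $\Psi_*(v)=\Psi(v,Lv/\Delta^2)$. This is strictly increasing in $v$, because $\Psi_*(v)+R_z^*$ is the Bayes error at Mahalanobis distance $\Delta^2/\sqrt{\Delta^2+v/s^2}$.

When $q_2$ does not vanish and $\pi_0\ne\pi_1$, the textbook intercept need not be optimal. It can be corrected from the training data alone. With $\hat t_k=n^{-1}\operatorname{tr}\mathbf G^{-k}$, put
$$\tilde s^2=\hat s_1^2\,\frac{\hat t_2}{\hat t_1^2},\qquad\hat\Delta^2=\frac1{\tilde s^2}-\frac1{\hat\pi_0\hat\pi_1},\qquad\hat v=\frac{4\hat t_2}{\hat t_1^2}-\frac{4\hat t_3}{\hat t_1\hat t_2}+\frac{\hat t_4}{\hat t_2^2}-1,$$
$$\tilde g_F(x)=\mathbb 1\big\{(x-\bar X)^\top\hat\theta_1+\hat\pi_1-\tfrac12-\tilde s^2\hat\ell+\hat L\hat v/\hat\Delta^2>0\big\}.$$

For a fixed encoding $a_0<a_1$ of the two classes, define the GLS direction and its offset by
$$\hat\theta_{\rm GLS}=\mathbf X^+\{a_0\mathbf 1_n+(a_1-a_0)\mathbf y\},\qquad\gamma=\pi_1+\frac{a_0}{a_1-a_0}.$$
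We write $\mathcal R\simeq\psi$ if $\mathbb E(\sqrt{\mathcal R}-\sqrt\psi)^2\lesssim\delta_n^2$. This implies $\mathbb E\mathcal R/\psi\to1$ whenever $\psi\gg\delta_n^2$, even if $\psi\to0$.

**Theorem 3.** *Assume that $W$ is Gaussian, $\operatorname{rank}\Sigma_W>n$ and $\limsup q_2<1$. Then*
$$\mathcal R(\hat g_F)\simeq\Psi(v_1,s^2\ell q_2),\qquad\mathcal R(\tilde g_F)\simeq\Psi_*(v_1),$$
$$\inf_b\mathcal R(\hat\theta_0,b)\simeq\Psi_*(v_0),\qquad\inf_b\mathcal R(\hat\theta_{\rm GLS},b)\simeq\Psi_*\big((1+\gamma^2/s^2)\,v_0\big).$$

The proof is in Section 5.3. The condition on $q_2$ says that $v_0$ stays bounded. For $\Sigma_W=\mathbf I_p$ it reads $\liminf p/n>1$.

**Proposition 4.** *For every spectrum of rank greater than $n$,*
$$q_2^2/4\le v_1<v_0 .$$
*If $q_2\to0$, then $v_0\sim q_2$ and $v_1\sim q_2^2+q_4$. If $\Sigma_W=\mathbf I_p$, then $v_0=n/(p-n)$ and $v_1=(n/p)\,v_0$.*

*Proof.* Since $\bar h_2\ge\bar h_1^2$ and $0<\bar h_1<1$,
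$$(1-q_2)(v_0-v_1)=\bar h_1+\bar h_2-2\bar h_1^2\ge\bar h_1(1-\bar h_1)>0 .$$
By definition,
$$q_3=q_2-(1-q_2)\bar h_1,\qquad q_4=q_2-(1-q_2)(\bar h_1+\bar h_2).\tag{4.2}$$
Expanding the square below and using (4.2) verifies
$$(1-q_2)v_1=\frac1n\sum_jh_j^2\big\{(h_j-\bar h_1)^2+\bar h_1^2\big\}+q_2(\bar h_1-\bar h_2).\tag{4.3}$$
The first term is at least $q_4/2$. Also
$$\bar h_1-\bar h_2\ge\frac1n\sum_jh_j^2(1-h_j)^2\ge\max\{0,\ q_2/2-q_4\}.$$
Hence $v_1\ge q_4/2+(q_2/2)(q_2/2-q_4)\ge q_2^2/4$.

If $q_2\to0$, the right side of (4.3) equals $q_4+q_2^2+O(q_2q_3+q_2^3)$. By Cauchy–Schwarz, $q_2q_3\le q_2^{3/2}q_4^{1/2}=o(q_2^2+q_4)$. For $\Sigma_W=\mathbf I_p$, insert $h_j=n/p$ in (4.1). ∎

**Corollary 5.** *Under the conditions of Theorem 3, let $\hat g$ use the direction $\hat\theta_0$ or $\hat\theta_{\rm GLS}$, with any fixed encoding. Its intercept may depend on additional data or on the true parameters. Then*
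$$\sqrt{\mathbb E\mathcal R(\hat g)}-\sqrt{\mathbb E\mathcal R(\tilde g_F)}\ \ge\ \Big\{\sqrt{\Psi_*(v_0)}-\sqrt{\Psi_*(v_1)}\Big\}-C\delta_n,$$
*and the term in braces is positive. If $\pi_0=\pi_1$, the same holds with $\hat g_F$ in place of $\tilde g_F$.*

*Proof.* Combine Theorem 3, Proposition 4 and the triangle inequality in $L^2$. If $\pi_0=\pi_1$, then $L=\ell=0$ and $\Psi(v,0)=\Psi_*(v)$. ∎

*Remark 2 (Both powers of $n/p$ are exact).* A Taylor expansion gives $\Psi(v,b)\sim C_0(v/s^2+b^2/s^4)$ as $(v,b)\to0$, with $C_0=\pi_1\varphi(\Delta/2+L/\Delta)/(2\Delta)$. For $\Sigma_W=\mathbf I_p$ and $\delta_n\ll n/p\ll1$, Theorem 3 therefore yields
$$\mathbb E\inf_b\mathcal R(\hat\theta_{\rm GLS},b)\sim C_0\,\frac{s^2+\gamma^2}{s^4}\,\frac np,\qquad\mathbb E\mathcal R(\hat g_F)\sim C_0\Big(\frac1{s^2}+\ell^2\Big)\Big(\frac np\Big)^2 .$$

*Remark 3 (Size of the gain).* Take $\Sigma_W=\mathbf I_p$, $\pi_0=\pi_1$, $\Delta^2=8$ and $p=3n$. The limiting misclassification errors given by Theorem 3 are as follows.

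| Rule | Limiting error |
|---|---|
| GLS, encoding $\{0,1\}$, best intercept | 0.240 |
| GLS, best encoding and intercept | 0.143 |
| Fisher's rule (1.1) | 0.103 |
| Bayes rule | 0.079 |

For the encoding $\{0,1\}$ at $n=100$, Bing and Wegkamp (2022a, Table 1) report a simulated error of $0.256$.

For $\nu_j=j^{-a}$ with $a>1$ and $p\gg n$, Riemann sums give $q_{k+1}/q_k\to1-1/(ka)$. Hence $v_0\to a-1$ and $v_1/v_0\to(2a-1)/(3a)$.

The gain can also vanish. If a fixed fraction of $n$ of the $h_j$ tend to one and the rest tend to zero, then $v_1/v_0\to1$. All these comparisons rely on (iv), which places the mean difference in the span of strong factors.

### 4.3 Technical difficulties in the proofs

The matrix $S^+$ is dominated by the many small eigenvalues of $S$, which come from the noise. It is therefore not useful to treat $S^+$ as an estimate of a precision matrix. Proposition 1 lets us work with the Gram matrix instead, and Lemma 6 removes the signal from that matrix by an exact identity.

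A second difficulty is that $v_1$ is a combination of three terms of order at most $q_2$, which may cancel down to order $q_2^2$. Limits for trace moments of $S^+$ are known when $p\asymp n$ and the spectrum is bounded (Bodnar and Parolya, 2024). We need the corresponding recursion with an error proportional to $q_2$, for all $p$. Lemma 9 obtains it by leaving out one column at a time, as in Bartlett et al. (2020).

## 5 Main proofs

After reparametrization, $\Sigma_Z=\mathbf I_K$. Call an event *negligible* if its probability is $O(\delta_n^2)$; this includes events of probability $O(1/n)$. For random numbers or vectors, write
$$R\approx R'\quad\text{if}\quad\mathbb E\big[1\wedge\|R-R'\|^2\big]\lesssim\delta_n^2 .$$
In that case $\{\|R-R'\|>c\}$ is negligible for each $c>0$. The relation is unaffected by negligible events, which we discard as they arise. It is preserved by sums, by bounded linear maps and by Lipschitz functions. Note that $\hat\pi_1\approx\pi_1$.

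### 5.1 Reduction to the noise matrix

Write $\mathbf X=\mathbf ZA^\top+\mathbf W$ and $m=n-1$. To cover $\hat\theta_{\rm GLS}$, we also allow the *uncentered case* $U=\mathbf I_n$, $m=n$. Let $Q=\mathbf I_p-AA^+$, $\Sigma=Q\Sigma_WQ$ and $\Lambda=A^\top A$, and put
$$\mathbf Z_c=\frac{U^\top\mathbf Z}{\sqrt n},\qquad\boldsymbol\varepsilon_c=\frac{U^\top\boldsymbol\varepsilon}{\sqrt n},\qquad\mathbf F=\mathbf Z_c+\frac{U^\top\mathbf WA^{+\top}}{\sqrt n},\qquad\mathbf V=\frac{U^\top\mathbf WQ}{\sqrt n}.$$
Then $\mathbf X_c=\mathbf FA^\top+\mathbf V$ and $\mathbf VA=0$, so that $\mathbf G=\mathbf F\Lambda\mathbf F^\top+\mathbf V\mathbf V^\top$. For a number $0<\tau\le\operatorname{tr}(\Sigma_W)/n$, chosen later, define
$$\Omega=\tau(\mathbf V\mathbf V^\top)^{-1},\qquad M=\Sigma^{1/2}\mathbf V^+,\qquad t_k=\frac{\operatorname{tr}\Omega^k}n,\qquad T=\mathbf I-\frac{t_1}{t_2}\Omega .$$
These depend on $\mathbf W$ only. In this subsection we assume that, outside a negligible event, $\mathbf V\mathbf V^\top$ is invertible and
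$$\|\Omega\|\le C,\qquad\|M\|\le C,\qquad t_1\ge c.\tag{5.1}$$
It follows that $t_2\ge c^2$ and $\|T\|\le C$.

**Lemma 6.** *Let $r,u\in\mathbb R^m$ be random vectors such that $r\approx\mathbf Z_c\beta+u$, $\mathbf Z_c^\top\Omega u\approx0$, and $\|u\|\le C$ outside a negligible event. Then*
$$\tau\mathbf G^{-1}r\approx\Omega u,\qquad A^\top\mathbf X_c^+r\approx\beta,\qquad\|\mathbf X_c^+r\|_{\Sigma_W}\approx\|Mu\| .$$

*Proof.* Let $B=\mathbf F^\top\Omega\mathbf F+\tau\Lambda^{-1}$ and $\tilde\beta=B^{-1}\mathbf F^\top\Omega r$. The vector $a=\Omega(r-\mathbf F\tilde\beta)/\tau$ satisfies $\mathbf F^\top a=\Lambda^{-1}\tilde\beta$, and hence $\mathbf Ga=r$. Therefore
$$\tau\mathbf G^{-1}r=\Omega(r-\mathbf F\tilde\beta),\qquad\mathbf X_c^+r=A^{+\top}\tilde\beta+\mathbf V^+(r-\mathbf F\tilde\beta).\tag{5.2}$$
By Lemma 11(a), outside a negligible event,
$$\|\mathbf Z_c\|\le C,\qquad\|\mathbf F-\mathbf Z_c\|\le n^{-1/2}\|\mathbf WA^{+\top}\|\le C\xi^{-1/2}.\tag{5.3}$$

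We claim that $B\succeq c\mathbf I$. By (5.1), at least $cn$ eigenvalues of $\Omega$ exceed a positive constant. Intersect their eigenspace with the orthogonal complement of $U^\top(\mathbf y-\pi_1\mathbf 1_n)$. Given $(\mathbf W,\mathbf y)$, the coordinates of $\sqrt n\,\mathbf Z_c$ in this subspace form a matrix with independent $N(0,\Sigma_{Z|Y})$ rows. Since $\Sigma_{Z|Y}\succeq(1+\pi_0\pi_1\Delta^2)^{-1}\mathbf I$ and $K=o(n)$, the claim follows from Lemma 11(a) and (5.3).

Now $\|\tau\Lambda^{-1}\|\le r_e/(n\xi)\le\delta_n$, so that
$$\tilde\beta-\beta=B^{-1}\big\{\mathbf F^\top\Omega(r-\mathbf F\beta)-\tau\Lambda^{-1}\beta\big\}\approx0 .$$
Consequently $r-\mathbf F\tilde\beta\approx u$. The lemma follows from (5.2), because $A^\top\mathbf V^+=0$, $\|A^{+\top}\tilde\beta\|_{\Sigma_W}\le\|\tilde\beta\|/\sqrt\xi$, and $\|\mathbf V^+w\|_{\Sigma_W}=\|Mw\|$ for all $w$. ∎

**Proposition 7.** *In the centered case, assume in addition that $\|\mathbf V^{+\top}\bar W\|\le C$ outside a negligible event. For each fixed $k\ge0$,*
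$$A^\top\hat\theta_k\approx\beta,\qquad\|\hat\theta_k\|_{\Sigma_W}\approx\frac{s\,\|MT^k\|_F}{\sqrt n},\qquad\hat s_k^2\approx s^2\Big(1-\frac{\operatorname{tr}T^{2k}}n\Big),\qquad\bar X^\top\hat\theta_k\approx0 .$$

*Proof.* Let $J$ be an $m\times m$ matrix of bounded norm that depends on $\mathbf W$ only. Lemma 11(d), applied given $\mathbf W$, shows that
$$\mathbf Z_c^\top J\boldsymbol\varepsilon_c\approx0,\qquad\boldsymbol\varepsilon_c^\top J\boldsymbol\varepsilon_c\approx\frac{s^2\operatorname{tr}J}n,\qquad\|MJ\boldsymbol\varepsilon_c\|\approx\frac{s\,\|MJ\|_F}{\sqrt n}.\tag{5.4}$$
For the first relation, each of the $K$ coordinates has second moment $O(1/n)$. For the last, $R=\|MJ\boldsymbol\varepsilon_c\|^2$ has conditional mean $\mu=s^2\|MJ\|_F^2/n$ and variance $O(\mu/n)$, and $|\sqrt R-\sqrt\mu|\le|R-\mu|/\sqrt\mu$.

Since $\mathbf y_c=\mathbf Z_c\beta+\boldsymbol\varepsilon_c$, Lemma 6 gives $a:=\tau\mathbf G^{-1}\mathbf y_c\approx\Omega\boldsymbol\varepsilon_c$. By (5.4),
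$$\hat\rho/\tau=\mathbf y_c^\top a/\|a\|^2\approx t_1/t_2 .$$
We have $\mathbf y_{k+1}=\mathbf y_k-(\hat\rho/\tau)\,\tau\mathbf G^{-1}\mathbf y_k$. Induction, using Lemma 6 with $u=T^k\boldsymbol\varepsilon_c$, now yields
$$\mathbf y_k\approx\mathbf Z_c\beta+T^k\boldsymbol\varepsilon_c .$$
The first three claims follow from this, Lemma 6 and (5.4).

For the last claim, put $w=\mathbf V^{+\top}\bar W$. By (5.2) with $r=\mathbf y_k$,
$$\bar X^\top\hat\theta_k=(\bar Z+A^+\bar W)^\top\tilde\beta+w^\top(\mathbf y_k-\mathbf F\tilde\beta).$$
Here $\mathbb E\|\bar Z\|^2=K/n$, and $\|A^+\bar W\|\le C\xi^{-1/2}$ by (5.3). The second term is $\approx w^\top T^k\boldsymbol\varepsilon_c$, whose second moment given $\mathbf W$ is $O(1/n)$. ∎

### 5.2 Proof of Theorem 2

Take $\tau=\operatorname{tr}(\Sigma)/n$ and put $\epsilon=\sqrt{n/r_e}$. Since $K\ll r_e$,
$$n\tau\ge\operatorname{tr}\Sigma_W-K\|\Sigma_W\|\ge\tfrac12\operatorname{tr}\Sigma_W .$$
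Let $E=n^{-1}\mathbf WQ\mathbf W^\top-\tau\mathbf I_n$. Apply Lemma 11(b) to $H=\Sigma_W^{1/2}Q\Sigma_W^{1/2}$ and to $H^2$. Outside a negligible event,
$$\|E\|\lesssim\tau\epsilon,\qquad\|\mathbf V\Sigma\mathbf V^\top\|\lesssim\tau^2\epsilon^2 .$$
As $\mathbf V\mathbf V^\top=\tau\mathbf I+U^\top EU$, we obtain
$$\|\Omega-\mathbf I\|\lesssim\epsilon,\qquad\|T\|\lesssim\epsilon,\qquad\|M\|\lesssim\epsilon .$$
Also $\mathbf V\bar W=n^{-1/2}U^\top E\mathbf 1_n$, so $\|\mathbf V^{+\top}\bar W\|\lesssim\epsilon$. Proposition 7 therefore applies, with
$$\frac{\|MT^k\|_F}{\sqrt n}\lesssim\epsilon^{k+1},\qquad\frac{\operatorname{tr}T^{2k}}n\lesssim\epsilon^{2k}\le\epsilon^{k+1}\qquad(k\ge1).$$
Let $\hat b_k$ be the intercept of (3.1), including the term $-\bar X^\top\hat\theta_k$. In view of (2.2),
$$\mathbb E\Big[1\wedge\big\{\|A^\top\hat\theta_k-\beta\|^2+\|\hat\theta_k\|_{\Sigma_W}^2+(\hat b_k-\beta_0)^2\big\}\Big]\lesssim\delta_n^2+\epsilon^{2k+2}.$$
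Lemma 10(a) and Proposition 1 complete the proof. ∎

### 5.3 Proof of Theorem 3

Rescale $X$ so that $\zeta=1$ and take $\tau=1$. This is allowed because $n=\sum_jh_j\le\operatorname{tr}(\Sigma_W)/\zeta$. Put $\chi=1/(1-q_2)$, which is bounded. Lemmas 8 and 9 below establish (5.1) in both the centered and the uncentered case.

**Centered case.** The mean $\bar W$ is independent of $\mathbf V$. Given $\mathbf V$, the vector $\mathbf V^{+\top}\bar W$ is $N(0,M^\top M/n)$, so it is bounded outside a negligible event. Moreover, $n^{-1}\operatorname{tr}T^2=m/n-t_1^2/t_2\approx q_2$ by Lemma 9. Proposition 7 and Lemma 9 give, for $k=0,1$,
$$A^\top\hat\theta_k\approx\beta,\qquad\|\hat\theta_k\|_{\Sigma_W}\approx s\sqrt{v_k},\qquad\hat s_1^2\approx s^2(1-q_2).$$
Hence the intercept of $\hat g_F=\hat g_1$ is $\approx\beta_0+s^2\ell q_2$.

The matrix $\mathbf G-\mathbf V\mathbf V^\top$ is positive semi-definite of rank at most $K$. Interlacing thus gives $\hat t_k=t_k+O(K/n)$. By Lemma 9, $\tilde s^2\approx s^2$, $\hat\Delta^2\approx\Delta^2$ and
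$$\hat v\approx\chi\big\{4-4(1+\bar h_1)+(1+\bar h_1)(1+2\bar h_1)-\bar h_2\big\}-1=v_1 .$$
Hence the intercept of $\tilde g_F$ is $\approx\beta_0+Lv_1/\Delta^2$. The first three claims now follow from Lemma 10(b).

**Uncentered case.** We have
$$\frac{\hat\theta_{\rm GLS}}{a_1-a_0}=\mathbf X_c^+(\mathbf Z_c\beta+u),\qquad u=n^{-1/2}(\boldsymbol\varepsilon+\gamma\mathbf 1_n).$$
Here $\|u\|^2\approx s^2+\gamma^2$. Also $\mathbf Z_c^\top\Omega u\approx0$, by (5.4) and because $\mathbb E[\|\mathbf Z^\top\Omega\mathbf 1_n\|^2\mid\mathbf W]=K\|\Omega\mathbf 1_n\|^2\lesssim Kn$.

The matrix $M$ is independent of $u$, and its law is invariant under right multiplication by orthogonal matrices. We may therefore replace $u/\|u\|$ by an independent uniform unit vector $o$. Given $M$, the variable $\|Mo\|^2$ has mean $\mu=\|M\|_F^2/n$ and variance at most $2\|M\|^2\mu/n$. As in (5.4), and by Lemma 9,
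$$\|Mu\|\approx\sqrt{(s^2+\gamma^2)\,v_0}.$$
Lemmas 6 and 10(b) give the last claim. ∎

#### 5.3.1 Technical lemmas used in the proof of Theorem 3

The $j$th eigenvalue of $\Sigma=Q\Sigma_WQ$ lies between the $(j+K)$th and the $j$th eigenvalues of $\Sigma_W$. From here on, $\nu_j$ denotes the nonzero eigenvalues of $\Sigma$ and $h_j=\nu_j/(1+\nu_j)$. The quantities $q_k$, $\bar h_k$ and $v_k$ keep their original values. Then
$$\frac1n\sum_jh_j^k=q_k+O(K/n),\qquad k=1,\dots,4,\qquad q_1=1.\tag{5.5}$$
In the eigenbasis of $\Sigma$ we have $\mathbf V=n^{-1/2}\,\Gamma\operatorname{diag}(\sqrt{\nu_j})$, where $\Gamma$ has independent columns $\Gamma_j\sim N(0,\mathbf I_m)$. Define
$$\Omega_j=\Big(\frac1n\sum_{i\ne j}\nu_i\Gamma_i\Gamma_i^\top\Big)^{-1}\succeq\Omega .$$

**Lemma 8.** *With probability $1-O(1/n)$, we have $\max_j\|\Omega_j\|\le C$ and $\|M\|\le C$.*

*Proof.* Let $d_j=1\wedge2h_j$. Then $\nu_j\ge d_j/2$ and $d_j\ge2h_j-h_j^2$. By (5.5) and $\limsup q_2<1$,
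$$(1+c)n\le\sum_jd_j\le3n .$$
Split the indices into at most $3n+1$ blocks, each with $\sum d_j\le2$. Fix a block, and let $D$ be diagonal with entries $\sqrt{d_j}$ off the block and zero on it. Then $\|D\|\le1$ and $\|D\|_F^2\ge(1+c)n-2$. Lemma 11(c) and Gaussian concentration give
$$\min_{\|a\|=1}\|D\Gamma^\top a\|\ge c\sqrt n$$
with probability $1-Ce^{-cn}$. This bounds $\|\Omega_j\|$ for every $j$ in the block. A union bound over the blocks proves the first claim.

For the second, let $w=Mr$ have norm one. We must show that $\|r\|\ge c$. We have
$$r=n^{-1/2}\,\Gamma w,\qquad\sum_jw_j^2/\nu_j=r^\top\Omega r\le C\|r\|^2 .$$
Fix a small $\epsilon>0$. It suffices to treat $w$ in the set $\mathcal A=\{w:\|w\|=1,\ \sum_jw_j^2/\nu_j\le\epsilon^2\}$. For a standard normal vector $N$, write $N_j=h_jN_j+(1-h_j)N_j$ and use $\nu_j(1-h_j)^2=h_j(1-h_j)$. This gives
$$\max_{w\in\mathcal A}|w^\top N|\le\Big(\sum_jh_j^2N_j^2\Big)^{1/2}+\epsilon\Big(\sum_jh_j(1-h_j)N_j^2\Big)^{1/2}\le\sqrt n\,(\sqrt{q_2}+3\epsilon)$$
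with probability $1-Ce^{-cn}$. By Lemma 11(c), $\min_{\mathcal A}\|\Gamma w\|\ge\sqrt n\,(1-\sqrt{q_2}-5\epsilon)$ with probability of the same form. This is at least $c\sqrt n$ for small $\epsilon$. ∎

**Lemma 9.** *We have*
$$t_1\approx1,\quad t_2\approx\chi,\quad t_3\approx\chi^2(1+\bar h_1),\quad t_4\approx\chi^3\big\{(1+\bar h_1)(1+2\bar h_1)-\bar h_2\big\},\tag{5.6}$$
*and $n^{-1/2}\|MT^k\|_F\approx\sqrt{v_k}$ for $k=0,1$.*

*Proof.* We work on the event $\mathcal E$ of Lemma 8. For $k\le4$ put
$$z_{jk}=\frac{\Gamma_j^\top\Omega_j^k\Gamma_j}n,\qquad u_{jk}=\frac{\nu_j\,\Gamma_j^\top\Omega^k\Gamma_j}n,\qquad e_j=\max_{k\le4}|z_{jk}-t_k| .$$
The column $\Gamma_j$ is independent of $\Omega_j$, and $|\operatorname{tr}\Omega_j^k-\operatorname{tr}\Omega^k|\le C$ by interlacing. Since $\mathcal E\subset\{\|\Omega_j\|\le C\}$, we get $\mathbb E[e_j^2\mathbb 1_{\mathcal E}]\le C/n$. By Minkowski's inequality,
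$$\eta_1:=\frac1n\sum_jh_je_j\approx0,\qquad\eta_2:=\frac{\sum_jh_j^2e_j}{\sum_jh_j^2}\approx0 .$$
The definitions give the exact identities
$$\frac1n\sum_ju_{jk}=t_{k-1},\qquad\psi_k:=\frac1n\sum_j\nu_ju_{jk}=\frac1n\operatorname{tr}(M^\top M\Omega^{k-2}).\tag{5.7}$$

Apply the Sherman–Morrison formula to $(\mathbf V\mathbf V^\top-x\mathbf I)^{-1}$ and expand around $x=0$. With $\hat h_j=h_j/(1-h_j+h_jz_{j1})$, this yields $u_{j1}=\hat h_jz_{j1}$ and
$$\begin{aligned}\nu_ju_{j2}&=\hat h_j^2z_{j2},\qquad\nu_ju_{j3}=\hat h_j^2z_{j3}-\hat h_j^3z_{j2}^2,\\ \nu_ju_{j4}&=\hat h_j^2z_{j4}-2\hat h_j^3z_{j2}z_{j3}+\hat h_j^4z_{j2}^3 .\end{aligned}\tag{5.8}$$

*The first moment.* We have $u_{j1}-h_j=w_j(z_{j1}-1)$, where $w_j=(1-h_j)\hat h_j$ satisfies
$$h_j(1-h_j)\Big(\frac1{1+t_1}-e_j\Big)\le w_j\le h_j .$$
Sum over $j$ and use (5.5), (5.7) and $t_0=m/n$. This gives $(c-\eta_1)|t_1-1|\le\eta_1+CK/n$, whence $t_1\approx1$. Put
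$$\eta=\eta_1+\eta_2+|t_1-1|+K/n .$$
Then $\eta\approx0$, and we may assume $\eta\le1$.

*Higher moments.* Let $e_j'=e_j+|t_1-1|$ and
$$\phi_2(h)=t_2,\qquad\phi_3(h)=t_3-ht_2^2,\qquad\phi_4(h)=t_4-2ht_2t_3+h^2t_2^3 .$$
We claim that, uniformly in $j$,
$$\nu_ju_{jk}=h_j^2\big\{\phi_k(h_j)+O(e_j')\big\},\qquad k=2,3,4.\tag{5.9}$$
If $e_j'\le1/2$, then $\hat h_j=h_j(1+O(e_j'))$ and (5.9) follows from (5.8).

If $e_j'>1/2$, it suffices to show that $\nu_ju_{jk}\lesssim h_j^2e_j'$. We have $0\le u_{jk}\le Cu_{j2}$. The number $\nu_ju_{j2}$ is the squared norm of the $j$th row of $M$, so it is at most $C$. By (5.8) it is also at most $\nu_j^2(t_2+e_j)$. Since $1\wedge\nu_j\le2h_j$, this proves (5.9).

Divide (5.9) by $\nu_j$, use $h_j^2/\nu_j=h_j(1-h_j)$, and sum over $j$. By (5.5) and (5.7), up to errors $O(\eta)$,
$$\chi t_1=t_2,\qquad\chi t_2=t_3-\bar h_1t_2^2,\qquad\chi t_3=t_4-2\bar h_1t_2t_3+\bar h_2t_2^3 .$$
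Solving these equations in turn gives (5.6), with errors $O(\eta)$.

*The two variances.* Now sum (5.9) itself, and insert (5.6) and (4.2). Up to errors $O(q_2\eta+K/n)$,
$$\begin{aligned}\psi_2&=q_2t_2=\chi q_2,\qquad\psi_3=q_2t_3-q_3t_2^2=\chi^2\bar h_1,\\ \psi_4&=q_2t_4-2q_3t_2t_3+q_4t_2^3=\chi^3(\bar h_1+2\bar h_1^2-\bar h_2).\end{aligned}$$
Each $\psi_k$ is $O(q_2+K/n)$, and $t_1/t_2=1/\chi+O(\eta)$. With errors of the same order, therefore,
$$\frac{\|M\|_F^2}n=\psi_2=v_0,\qquad\frac{\|MT\|_F^2}n=\psi_2-2\frac{t_1}{t_2}\psi_3+\frac{t_1^2}{t_2^2}\psi_4=v_1 .$$
By Proposition 4, $q_2\le2\sqrt{v_k}$ for $k=0,1$. For nonnegative numbers, $|x^2-v|\le a\sqrt v+b^2$ implies $|x-\sqrt v|\le a+b$. Hence
$$\Big|n^{-1/2}\|MT^k\|_F-\sqrt{v_k}\Big|\lesssim\eta+\sqrt{K/n},$$
which completes the proof. ∎

## 6 Auxiliary lemmas

**Lemma 10.** *Let $\Sigma_Z=\mathbf I_K$.*

*(a) For all $(\theta,b)$,*
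$$\mathcal R(\theta,b)\lesssim\|A^\top\theta-\beta\|^2+\|\theta\|_{\Sigma_W}^2+(b-\beta_0)^2 .$$

*(b) Let $W$ be Gaussian. Suppose that $A^\top\hat\theta\approx\beta$ and $\|\hat\theta\|_{\Sigma_W}\approx s\sqrt v$ for a bounded deterministic $v$. Then $\inf_{b}\mathcal R(\hat\theta,b)\simeq\Psi_*(v)$. If also $\hat b\approx\beta_0+b$ for a bounded deterministic $b$, then $\mathcal R(\hat\theta,\hat b)\simeq\Psi(v,b)$.*

*Proof.* Write $A^\top\theta=a\beta+\beta_\perp$ with $\beta_\perp\perp\beta$. Both class means are multiples of $\beta$, and $\Sigma_{Z|Y}$ acts as the identity on the orthogonal complement of $\beta$. Hence
$$X^\top\theta+b=af(Z)+(b-a\beta_0)+R,$$
where $R=Z^\top\beta_\perp+W^\top\theta$ is centered, is independent of $(f(Z),Y)$, and has variance $\|\beta_\perp\|^2+\|\theta\|_{\Sigma_W}^2$.

The norm $\|\beta\|$ is a positive constant, so (a) is trivial if $a<1/2$. Otherwise the rule can disagree with the Bayes rule only when $|f(Z)|\le2|b-a\beta_0+R|$. The excess risk is the expectation of $|\tanh(f(Z)/(2s^2))|$ over the event of disagreement. Since $f(Z)$ has a bounded density, this is at most $C\,\mathbb E(b-a\beta_0+R)^2$, which proves (a).

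For Gaussian $W$ and $a>0$, the same decomposition gives
$$\mathcal R(\theta,b)=\Psi(w^2,\ b/a-\beta_0),\qquad w=\frac{(\operatorname{Var}R)^{1/2}}{as}.$$
Under the assumptions of (b), $a\approx1$ and $w\approx\sqrt v$. The functions $\Psi(w^2,b)$ and $\Psi_*(w^2)$ are smooth and nonnegative on $\mathbb R^2$ and $\mathbb R$. By Taylor's formula, any such function $F$ satisfies $\|\nabla F\|^2\le CF$ on bounded sets. Thus $\sqrt F$ is locally Lipschitz, and (b) follows. ∎

**Lemma 11.** *The following standard bounds hold.*

*(a) An $n\times K$ matrix, $K\le n$, with independent centered $\sigma$-sub-Gaussian rows has norm at most $C\sigma\sqrt n$ with probability at least $1-2e^{-n}$. The smallest singular value of a $d\times K$ standard Gaussian matrix, $d\ge K$, is at least $\sqrt d-\sqrt K-t$ with probability at least $1-2e^{-t^2/2}$.*

*(b) Let $\widetilde{\mathbf W}$ have $n$ independent rows distributed as $\widetilde W$ in (ii), and let $H\succeq0$. With probability at least $1-2e^{-n}$,*
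$$\big\|\widetilde{\mathbf W}H\widetilde{\mathbf W}^\top-\operatorname{tr}(H)\,\mathbf I_n\big\|\le C\Big(\sqrt{n\operatorname{tr}H^2}+n\|H\|\Big).$$

*(c) Let $\Gamma$ be a standard Gaussian matrix, $\mathcal A$ a compact subset of the unit sphere, and $\|D\|\le1$. For independent standard normal vectors $N,N'$ and all $x$,*
$$\mathbb P\Big\{\min_{a\in\mathcal A}\|D\Gamma a\|<x\Big\}\le2\,\mathbb P\Big\{\|DN'\|-\max_{a\in\mathcal A}|a^\top N|\le x\Big\}.$$

*(d) Let $(a_i,b_i)$ be i.i.d. centered pairs with bounded fourth moments. For a fixed matrix $J$, the form $a^\top Jb$ has mean $\operatorname{tr}(J)\,\mathbb E[a_1b_1]$ and variance at most $C\|J\|_F^2$.*

*Proof.* For (a), see Vershynin (2012). For (b), apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to $\widetilde{\mathbf W}^\top u$ for each $u$ in a $1/4$-net of the sphere. Part (c) is the comparison inequality of Gordon (1988), in the form of Thrampoulidis, Oymak and Hassibi (2015, Theorem 3(i)), applied to $\mathcal A$ and the image of the unit ball under $D^\top$. Part (d) follows by expanding the square. ∎

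## References

Ahn, J. and Marron, J. S. (2010). The maximal data piling direction for discrimination. *Biometrika* 97, 254–259.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci.* 117, 30063–30070.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10, 989–1010.

Bing, X. and Wegkamp, M. (2022a). Interpolating discriminant functions in high-dimensional Gaussian latent mixtures. arXiv:2210.14347.

Bing, X. and Wegkamp, M. (2022b). Optimal discriminant analysis in high-dimensional latent factor models. arXiv:2210.12862.

Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: asymptotic properties of large dimensional Moore–Penrose and ridge-type inverses with applications. arXiv:2403.15792.

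Chang, J., Ding, Y., Shi, Z. and Zhang, B. (2026). Zero variance portfolio. arXiv:2602.19462.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52, 2879–2912.

Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. *Ann. Eugenics* 7, 179–188.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 84–106.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50, 949–986.

Hoyle, D. C. (2011). Accuracy of pseudo-inverse covariance learning: a random matrix theory analysis. *IEEE Trans. Pattern Anal. Mach. Intell.* 33, 1470–1481.

Jung, S. (2018). Continuum directions for supervised dimension reduction. *Comput. Statist. Data Anal.* 125, 27–43.

Lu, Y., Yang, Y. and Zhang, T. (2024). "Double descent" in portfolio optimization: dance between theoretical Sharpe ratio and estimation accuracy. arXiv:2411.18830.

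Raudys, Š. and Duin, R. P. W. (1998). Expected classification error of the Fisher linear classifier with pseudo-inverse covariance matrix. *Pattern Recognit. Lett.* 19, 385–392.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. 28th Conference on Learning Theory*, 1683–1709.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.
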